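# Minimax Identification of Smooth Nonlinear ARX Systems Using Sensors with Adjustable Thresholds

Claude

*Autonomous unpublished manuscript*

---

**Abstract** We study how accurately a nonlinear ARX system with $p$ output lags and $q$ input lags can be learned when each output is only compared with thresholds set by the user. The nonlinearity is $\beta$-Hölder with $\beta\ge1$, the noise is a martingale difference sequence of unknown law, the outputs have bounded third moments, and the regressor excites the region of interest. The minimax root-mean-square error after $n$ samples is shown to have order $n^{-\beta/(2\beta+q+3p)}$ with one threshold, $n^{-\beta/(2\beta+q+2p)}$ with any fixed number of two or more thresholds, and $n^{-\beta/(2\beta+q+p)}$ with exact measurements. For incrementally stable systems with bounded inputs and noise bounded by a known $\sigma\in[0,1]$, we also find the minimax error, in probability at a random test point, up to constants independent of $n$, $\sigma$ and the number of thresholds. In that sense, a binary sensor matches an exact one if and only if $n\sigma^{2\beta+p+q-2}$ stays bounded. The lower bounds cover *all* adaptive threshold rules. A simple recursive algorithm attains the first result. The second uses an algorithm that tracks the hidden outputs and is not computationally efficient.

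---

## 1. INTRODUCTION

A threshold sensor only reports on which side of a level a signal lies. Identification from such data has an extensive theory for parametric models (Wang et al. [2010]). Csáji and Weyer [2012] proposed moving the threshold at every step, in order to identify linear ARX systems without knowing the noise law or choosing the inputs. Later work includes adaptive quantizers (You [2015]), FIR systems with a fixed threshold and unknown noise (Guo et al. [2026]), and efficient estimation of linear ARX systems with a purpose-built one-bit encoder (Liu et al. [2026]).

For nonparametric models, the closest work is that of Zhao et al. [2017], who proved strong consistency of a kernel algorithm with an adaptive binary sensor. Efromovich [2024] showed that seeing the response through a single comparison does not change the classical regression rate (Stone [1982]). In both works the regressor is observed.

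In an ARX system the regressor is *hidden*. As Csáji and Weyer note for their second algorithm, each output can be questioned only once before the system moves on. We are not aware of a consistency result, or of a lower bound, for general nonlinear ARX systems observed in this way.

Here, we determine what the hidden regressor costs. For a $\beta$-Hölder nonlinearity, $\beta\ge1$, and under moment and excitation conditions, the minimax root-mean-square error has the following order.

| Sensor | Error |
|---|---|
| exact measurements | $n^{-\beta/(2\beta+q+p)}$ |
| a fixed number of thresholds, at least two | $n^{-\beta/(2\beta+q+2p)}$ |
| one threshold | $n^{-\beta/(2\beta+q+3p)}$ |

Thus, with a binary sensor, each output lag counts as three regressors, however the threshold is adapted. A second threshold improves the exponent, while further ones do not.

For incrementally stable systems with bounded inputs and noise, we also find the dependence on the noise level, for the error in probability. A binary sensor loses only a constant factor until the resolution of the estimate reaches the noise level. This requires feedback: without noise, adaptive thresholds achieve $n^{-\beta/(p+q)}$, while thresholds that ignore the readings cannot beat $n^{-\beta/(\beta+p+q)}$.

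Several ingredients are borrowed. Weights two and three have analogues in density estimation from independent data, under communication constraints (Barnes et al. [2020], Acharya et al. [2021]) and under current status censoring (Groeneboom et al. [2010]), respectively. Unbiased dithering is classical; see Hill and Slawski [2026] for its use on linear regressors. Our tracker simulates the hidden outputs, as Csáji and Weyer do, and combines the simulations by the halving algorithm (Littlestone [1988]) with a randomly shifted median, as in contextual search (Liu et al. [2021]). The lower bounds use Assouad's method (Tsybakov [2009]).

### 1.1 Outline

Section 2 gives the model, the assumptions and the rate. Section 3 constructs and analyzes two estimators. Section 4 proves matching lower bounds, and Section 5 discusses what remains open.

### 1.2 Notations

Function $\mathbb I(\cdot)$ is the indicator, $|\cdot|$ is the maximum norm, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $x\lesssim y$ if $x\le Cy$, where $C$ depends only on $p$, $q$ and the constants $\beta,L,B,\gamma,\kappa,k$ of Section 2.2. The total variation distance is $\mathrm{TV}$, and the squared Hellinger distance is $\mathsf H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$. Recall that $\mathrm{TV}\le\mathsf H$ and that processing the data cannot increase either distance.

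## 2. PRELIMINARIES

### 2.1 Problem Setting

Let $p,q\ge1$ and $d\triangleq p+q$. Consider the system

$$X_t=f(Z_t)+N_t,\qquad Z_t\triangleq(X_{t-1},\dots,X_{t-p},U_{t-1},\dots,U_{t-q}),\tag{1}$$

for $t\ge1$, with $X_t=0$ for $t\le0$. The function $f:\mathbb R^d\to\mathbb R$ is unknown, and its argument is written $z=(x_1,\dots,x_p,u_1,\dots,u_q)$. The inputs $(U_t)_t$ are observed but cannot be chosen.

An *$M$-level sensor* lets the user set up to $M-1$ thresholds at time $t$, and reports $\mathbb I(X_t\le C)$ for each threshold $C$. The binary sensor is the case $M=2$, and $M=\infty$ stands for exact measurement.

A *scheme* sets the thresholds using past inputs, past readings and its own random draws. After $n$ steps it returns an estimate $\hat f$. We evaluate $\hat f$ at an independent point $\zeta$, uniform on $D\triangleq[-1/2,1/2]^d$.

### 2.2 System Assumptions

Fix constants $\beta\ge1$, $B\ge3$, $L\ge B+1$, $\gamma\ge2$, $0<\kappa\le4^{-d}$ and an integer $k\ge d+1$. The particular bounds on the last five ensure that the examples of Section 4 are admissible. Let $\ell\triangleq\lceil\beta\rceil-1$, $\mathcal Z\triangleq[-B,B]^d$, and let $\mathcal F_t$ be generated by the inputs and noises up to time $t$.

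*Assumption 1.* $\mathbb E[N_t\mid\mathcal F_{t-1}]=0$ and $\mathbb E|X_t|^3\le B^3$ for all $t\ge1$.

*Assumption 2.* The $\beta$-Hölder norm of $f$ on $\mathcal Z$ is at most $L$. That is, its partial derivatives of orders $0,\dots,\ell$ are bounded by $L$, and those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $L$.

*Assumption 3.* $\mathbb P(Z_t\in E\mid\mathcal F_{t-k})\ge\kappa\operatorname{vol}(E)$ for all $t>k$ and all Borel sets $E\subseteq D$.

Assumption 3 is the excitation condition. It holds for some $\kappa>0$ if, for example, $f$ is bounded and the inputs and noises are independent i.i.d. sequences with positive continuous densities. For small noise, it asks that the inputs can steer the regressor throughout $D$.

The next assumption is needed only for the dependence on the noise level $\sigma\in[0,1]$.

*Assumption 4.* $|U_t|\le1$ and $|N_t|\le\sigma$. Moreover, whenever (1) is driven by arbitrary input and noise sequences bounded by $1$, its outputs are bounded by $B$. Two such solutions $(x_t)_t$, $(x_t')_t$ with the same inputs and with noises $(\xi_t)_t$, $(\xi_t')_t$ satisfy $\sup_t|x_t-x_t'|\le\gamma\sup_t|\xi_t-\xi_t'|$.

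With suitable $B$ and $\gamma$, this incremental stability holds for stable linear systems, and for functions $f$ that are contractions in their output arguments.

Let $\mathcal S$ be the class of systems satisfying Assumptions 1–3, and let $\mathcal S(\sigma)\subseteq\mathcal S$ be the class satisfying Assumptions 1–4. A scheme may depend on $n$ and on the constants of the class, including $\sigma$.

### 2.3 Underlying Probability Space

The user's draws are independent over time and independent of the inputs and noises. Let $\mathcal H_t$ be generated by the *entire* input and noise sequences and by the draws up to time $t$. All outputs are then $\mathcal H_0$-measurable. Conditioning an $\mathcal H_t$-measurable variable on $\mathcal H_{t-1}$ simply averages over the draws of time $t$.

### 2.4 The Rate

Let $\lambda(s)\triangleq\max\{1,s^2\}$ if $M=2$, and $\lambda(s)\triangleq\max\{1,s/M\}$ if $3\le M\le\infty$. Let $h_0\in(0,1]$ be the least $h$ such that

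$$nh^d\ge1\qquad\text{and}\qquad nh^{d+2\beta}\ge\sigma^2\lambda(\sigma/h)^p.\tag{2}$$

Our rate is $r_M(n,\sigma)\triangleq h_0^\beta$. Explicitly,

$$r_M(n,\sigma)=\max\Big\{n^{-\frac\beta d},\ \Big(\frac{\sigma^2}n\Big)^{\frac\beta{2\beta+d}},\ r_M^\circ\Big\},\qquad
r_M^\circ\triangleq\begin{cases}\big(\sigma^{2p+2}/n\big)^{\frac\beta{2\beta+d+2p}}&M=2,\\[2pt] \big(\sigma^{p+2}/(M^pn)\big)^{\frac\beta{2\beta+d+p}}&M\ge3.\end{cases}\tag{3}$$

If $J\ge1$ and $Jh_0\le h\le1$, then

$$nh^{d+2\beta}\ge J\sigma^2\lambda(\sigma/h)^p\qquad\text{and}\qquad nh^d\ge J\lambda(\sigma/h)^p.\tag{4}$$

The first inequality follows from (2), and so does the second if $\lambda(\sigma/h)=1$. Otherwise $\sigma>h\ge h^\beta$, and the second follows from the first.

## 3. RECURSIVE ESTIMATION

Both algorithms run local polynomial regression on unbiased substitutes for the hidden quantities. We assume $M<\infty$ in the constructions. An exact sensor can emulate a finite $M$ so large that $r_M=r_\infty$, and no constant below depends on $M$.

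### 3.1 General Form of the Algorithms

Fix $h$ with $1/h$ an integer and a scale $\Delta>0$, and put

$$\mu\triangleq nh^d,\qquad \delta\triangleq\min\{h,\Delta\},\qquad A\triangleq\lambda(\Delta/h)^p.$$

The grid $-1/2+h\mathbb Z$ cuts the line into *grid intervals* $(l,l+h]$, and cuts $D$ into $h^{-d}$ cells $Q$ with centres $z_Q$. A *test function* is a smooth function on $\mathbb R$ that vanishes at the grid points and outside $[-1/2,1/2]$.

Fix a smooth nonzero $K\ge0$ with compact support in the interior of $D$. Let $\psi$ be the vector of monomials in $d$ variables of degree at most $\ell$. Write $K_Q(z)$ and $\psi_Q(z)$ for their values at $(z-z_Q)/h$, and let $w_Q\triangleq K_Q\psi_Q$.

At time $t$, a *probe* with an $\mathcal H_{t-1}$-measurable centre $m_t$ turns the reading into a number $\hat X_t$ and a linear functional on test functions,

$$\Lambda_tG=a_tG(m_t)+b_t\,\delta\,G'(c_t).\tag{5}$$

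We take $c_t=m_t$ when $b_t=0$. The probe is *unbiased* if $\mathbb E[\hat X_t\mid\mathcal H_{t-1}]=X_t$ and $\mathbb E[\Lambda_tG\mid\mathcal H_{t-1}]=G(X_t)$ for every test function $G$.

For a smooth $H$ supported inside a cell, define $\mathcal L_tH$ by substituting $u_i=U_{t-i}$ and applying $\Lambda_{t-i}$ to the variable $x_i$, for $i=1,\dots,p$. Starting from zero, both algorithms update

$$R_Q\leftarrow R_Q+\mathcal L_t(w_Q\psi_Q^T),\qquad v_Q\leftarrow v_Q+\hat X_t\,\mathcal L_tw_Q,\qquad p<t\le n.\tag{6}$$

On $Q$, the estimate $\hat f$ is $\psi_Q^TR_Q^{-1}v_Q$, truncated to $[-L,L]$. It is zero if $R_Q$ is singular.

By (5), $\mathcal L_tH$ has one term for each $I\subseteq\{1,\dots,p\}$. This term is a multiple of $\delta^{|I|}\partial_IH(z_t^I)$, where $\partial_I$ differentiates once in each $x_i$ with $i\in I$. The point $z_t^I$ has $x_i=c_{t-i}$ for $i\in I$, and $x_i=m_{t-i}$ otherwise. Hence each step changes at most $2^p$ cells. Moreover, if each $H_Q$ is supported inside $Q$, then

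$$\sum_Q\|\mathcal L_tH_Q\|^2\lesssim T_t\max_{I,Q}\big\|\delta^{|I|}\partial_IH_Q(z_t^I)\big\|^2,\qquad T_t\triangleq\prod_{i=1}^p(a_{t-i}^2+b_{t-i}^2).\tag{7}$$

Our probes will satisfy

$$\mathbb E[a_t^2+b_t^2\mid\mathcal H_{t-1}]\lesssim\lambda(\Delta/h),\tag{8}$$

which gives $\mathbb E[T_t\mid\mathcal H_0]\lesssim A$ by repeated conditioning.

### 3.2 Probes

The *threshold probe* draws a dither $S_t$ from a density $\rho$, uses the threshold $C_t=m_t+S_t$, and sets

$$W_t\triangleq\frac{\mathbb I(X_t>C_t)-\mathbb I(m_t>C_t)}{\rho(S_t)},\qquad \hat X_t\triangleq m_t+W_t,\qquad \Lambda_tG\triangleq G(m_t)+W_tG'(C_t).$$

If $\rho>0$ between $0$ and $X_t-m_t$, then $\mathbb E[W_tG'(C_t)\mid\mathcal H_{t-1}]=\int_{m_t}^{X_t}G'$ for every smooth $G$. The probe is then unbiased.

The *window probe* needs $M\ge3$ and a list of $\nu$ grid intervals. It selects $s\triangleq\min\{\nu,\lfloor(M-1)/2\rfloor\}$ of them uniformly at random and draws $V$ uniformly from $[0,1]$. For each selected $(l,l+h]$, it places thresholds at $l$ and $l+hV$. If $X_t$ falls in a window $(l,l+hV]$, it returns the functional

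$$G\mapsto-(\nu/s)\,h\,G'(l+hV),\tag{9}$$

and otherwise it returns zero. If $X_t$ lies in a listed interval $(l,l+h]$, the conditional mean of the returned value is $-\int_{X_t}^{l+h}G'=G(X_t)$.

If $M=2$ or $h>\Delta$, we use only the threshold probe. Otherwise we toss a fair coin. On heads, we run the threshold probe but set $\hat X_t=m_t+2W_t$ and $\Lambda_t=0$. On tails, we run the window probe, let $\Lambda_t$ be twice its output, and set $\hat X_t=m_t$. This preserves both conditional means. In this case $\delta=h$, $a_t=0$, and

$$\mathbb E[b_t^2\mid\mathcal H_{t-1}]\le\Big(\frac{2\nu}s\Big)^2\frac s{2\nu}\lesssim\max\{1,\nu/M\}.\tag{10}$$

### 3.3 A Common Error Bound

Let $P_Q=\psi_Q^T\theta_Q$ be the Taylor polynomial of $f$ of degree $\ell$ at $z_Q$. On $Q$, we have $|f-P_Q|\lesssim h^\beta$, and $P_Q$ and its derivatives are $\lesssim1$ in absolute value. Define

$$e_{t,Q}\triangleq\mathcal L_t\big[w_Q(\hat X_t-P_Q)\big],\qquad\text{so that}\qquad v_Q-R_Q\theta_Q=\sum_te_{t,Q}.$$

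*Lemma 1.* Let Assumptions 1–3 hold. Suppose that the probes are unbiased and satisfy (8), and that for $p<t\le n$

$$\sum_Q\mathbb E\|e_{t,Q}\|^2\lesssim A\Delta^2,\qquad\mathbb E[N_t^2\,\mathbb I(Z_t\in D)]\lesssim\Delta^2.\tag{11}$$

Then there is an event $\mathcal E$ such that

$$\mathbb P(\mathcal E^c)\lesssim A/\mu,\qquad\mathbb E\big[(\hat f(\zeta)-f(\zeta))^2\,\mathbb I(\mathcal E)\big]\lesssim h^{2\beta}+A\Delta^2/\mu.$$

*Proof.* If $n<2\max\{k,p\}$, then $\mu\lesssim A$ and we take $\mathcal E$ empty. Assume otherwise.

We use the following fact. Centre each term of an adapted sequence at its conditional mean given the information $j$ steps earlier. This does not increase second moments, and it makes terms at least $j$ steps apart orthogonal. Hence the second moment of the centred sum is at most $2j$ times the sum of the original second moments.

From now on, $Q$ is the cell containing $\zeta$. An expectation involving $Q$ is thus $h^d$ times the sum over all cells.

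Part (i): We first control $R_Q$. Averaging over the draws of times $t,t-1,\dots,t-p$, in this order, gives

$$\mathbb E[\mathcal L_tH\mid\mathcal H_{t-p-1}]=H(Z_t),\qquad\mathbb E[\hat X_t\mathcal L_tH\mid\mathcal H_{t-p-1}]=X_tH(Z_t).\tag{12}$$

Indeed, at each stage the latest remaining functional acts on a test function that does not depend on its own draws.

Let $R^\circ\triangleq\sum_t(w_Q\psi_Q^T)(Z_t)$. The functions $\delta^{|I|}\partial_I(w_Q\psi_Q^T)$ are uniformly bounded, so (7), (12) and the fact above give $\mathbb E\|R_Q-R^\circ\|^2\lesssim\mu A$.

Form $\bar R$ from $R^\circ$ by replacing each term with $t>k$ by its conditional mean given $\mathcal F_{t-k}$ and $\zeta$. At each time only one cell has a nonzero term, so $\mathbb E\|R^\circ-\bar R\|^2\lesssim\mu$. By Assumption 3,

$$\bar R\succeq\frac{\kappa\mu}2\int K\psi\psi^T\succeq4c\mu\,\mathrm{Id}$$

for a constant $c>0$. Let $\mathcal E$ be the event that both $\|R_Q-R^\circ\|$ and $\|R^\circ-\bar R\|$ are at most $c\mu$. Chebyshev's inequality gives $\mathbb P(\mathcal E^c)\lesssim A/\mu$. On $\mathcal E$,

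$$R^\circ\succeq3c\mu\,\mathrm{Id},\qquad\|R_Q^{-1}\|\lesssim1/\mu,\qquad\|R_Q^{-1}R^\circ\|\lesssim1.\tag{13}$$

Part (ii): Write $\sum_te_{t,Q}=E_1+E_2+E_3$, where

$$E_1\triangleq\sum_t\big[e_{t,Q}-w_Q(Z_t)(X_t-P_Q(Z_t))\big],$$

$$E_2\triangleq\sum_tw_Q(Z_t)N_t,\qquad E_3\triangleq\sum_tw_Q(Z_t)(f-P_Q)(Z_t).$$

By (11) and (12), $\mathbb E\|E_1\|^2\lesssim\mu A\Delta^2$. The sum $E_2$ is a martingale, so $\mathbb E\|E_2\|^2\lesssim\mu\Delta^2$. On $\mathcal E$, Bessel's inequality gives

$$\|(R^\circ)^{-1/2}E_3\|^2\le\sum_tK_Q(Z_t)(f-P_Q)^2(Z_t),$$

and the right-hand side has mean $\lesssim\mu h^{2\beta}$. Combining these bounds with (13),

$$\mathbb E\big[\|R_Q^{-1}v_Q-\theta_Q\|^2\,\mathbb I(\mathcal E)\big]\lesssim A\Delta^2/\mu+h^{2\beta}.$$

The claim follows, since $\psi_Q$ is bounded on $Q$, the Taylor error is $\lesssim h^\beta$, and truncation cannot increase the error. $\square$

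### 3.4 Algorithm I: Preset Dither

Algorithm I takes $\Delta=1$, $m_t=0$ and the Cauchy density $\rho(s)=1/(\pi(1+s^2))$. Its window list consists of the $1/h$ grid intervals in $[-1/2,1/2]$. We choose $h\in[h_0,2h_0]$ with $1/h$ an integer, where $h_0$ is computed with $\sigma=1$. The thresholds do not depend on the readings.

*Theorem 1.* Under Assumptions 1–3, for all $n\ge1$ and $2\le M\le\infty$, Algorithm I satisfies

$$\mathbb E\int_D(\hat f-f)^2\lesssim r_M(n,1)^2.$$

*Proof.* The probes are unbiased, because $\rho>0$ everywhere and test functions vanish outside the listed intervals.

For $M=2$, we may take $b_t=W_t\,\mathbb I(|C_t|\le1/2)/h$ in (5). Then $|b_t|\lesssim1/h$, which is (8). For $M\ge3$, (8) follows from (10).

Next, $\mathbb E[\hat X_t^2\mid\mathcal H_{t-1}]\lesssim\int_0^{|X_t|}(1+s^2)\,ds\lesssim1+|X_t|^3$. Apply (7) to $w_Q$ and to $w_QP_Q$. Since $X_t$ is $\mathcal H_0$-measurable,

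$$\sum_Q\mathbb E\|e_{t,Q}\|^2\lesssim\mathbb E[T_t(1+|X_t|^3)]\lesssim A.$$

Also $|N_t|\le|X_t|+L$ when $Z_t\in D$, so (11) holds. The error never exceeds $2L$. Lemma 1 therefore bounds the mean-square error by a constant times $h^{2\beta}+A/\mu$, and $A/\mu\le h^{2\beta}$ by (4). $\square$

The proof does not use the initial conditions. If the algorithm is restarted on epochs of lengths $2,4,8,\dots$, the mean-square errors are summable. The resulting estimates are thus *strongly consistent* in $L^2(D)$.

### 3.5 Algorithm II: Simultaneous Output Tracking

To profit from small noise, the dither must be narrow and centred near the hidden output. We obtain the centre by simulating many candidate models.

By the Kolmogorov–Tikhomirov bound (van der Vaart and Wellner [1996], Theorem 2.7.1), for every $\varepsilon\in(0,1]$ there is a finite set $\mathcal G$ of functions with $\log|\mathcal G|\lesssim\varepsilon^{-d/\beta}$, such that every $f$ satisfying Assumption 2 is uniformly within $\varepsilon$ of some $g^*\in\mathcal G$ on $\mathcal Z$. Extend these functions by zero outside $\mathcal Z$. For each $g\in\mathcal G$, simulate

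$$x_t^g\triangleq g(x_{t-1}^g,\dots,x_{t-p}^g,U_{t-1},\dots,U_{t-q})$$

from zero initial conditions.

Algorithm II takes $\Delta\triangleq\gamma(\sigma+\varepsilon)$ and the uniform density $\rho$ on $[-2\Delta,2\Delta]$. It keeps a set of surviving models, initially $\mathcal G$. The centre $m_t$ is a median of $x_t^g$ over the survivors. The window list consists of the grid intervals that meet $[m_t-2\Delta,m_t+2\Delta]$. After each threshold probe, it discards

- all $g$ with $x_t^g>C_t+\Delta$, if $X_t\le C_t$;
- all $g$ with $x_t^g\le C_t-\Delta$, if $X_t>C_t$.

*Theorem 2.* For every $\eta\in(0,1)$ there is a constant $C_\eta$, independent of $n$, $\sigma$ and $M$, with the following property. For all $n\ge1$, $\sigma\in[0,1]$ and $2\le M\le\infty$, there is a scheme such that every system in $\mathcal S(\sigma)$ satisfies

$$\mathbb P\big(|\hat f(\zeta)-f(\zeta)|>C_\eta\,r_M(n,\sigma)\big)\le\eta.$$

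The scheme is Algorithm II, unless the rate is so large that $\hat f=0$ suffices.

*Proof.* We will choose constants $J_1,J_2\ge1$ depending on $\eta$. If $2J_1J_2h_0>1$, then $\hat f=0$ has error at most $L\le L(2J_1J_2h_0)^\beta$. Otherwise, take $h\in[J_2h_0,2J_2h_0]$ with $1/h$ an integer, and $\varepsilon\triangleq(J_1h)^\beta\le1$.

Call time $t$ *bad* if $|X_t-m_t|>2\Delta$. We show that (i) there are few bad times, (ii) they affect few cells, and (iii) Lemma 1 applies once they are corrected.

Part (i): By induction on $t$ and Assumption 4, the regressor of the simulation $x_t^{g^*}$ stays in $\mathcal Z$, and the simulation solves (1) with a noise bounded by $\varepsilon$. Therefore $|X_t-x_t^{g^*}|\le\Delta$, and $g^*$ is never discarded.

Suppose that $X_t>m_t+2\Delta$, that a threshold probe is used, and that $S_t\ge\Delta$. Then $X_t>C_t$, and all survivors with $x_t^g\le m_t$ are discarded. The case $X_t<m_t-2\Delta$, $S_t<-\Delta$ is symmetric. Thus, at a bad time, at least half of the survivors are discarded with probability at least $1/8$ given $\mathcal H_{t-1}$. This can happen at most $\log_2|\mathcal G|$ times. The expected number of bad times is therefore $\lesssim(J_1h)^{-d}$.

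Part (ii): For the analysis, define *ideal* probes. They use the same draws as the actual ones, with centre $m_t$ at times that are not bad, and with centre $X_t$ at bad times. These centres are $\mathcal H_{t-1}$-measurable and lie within $2\Delta$ of $X_t$, so the ideal probes are unbiased. Let $\tilde f$ be the estimate that (6) produces from them.

The actual and ideal updates at time $t$ agree unless one of $t-p,\dots,t$ is bad. Each update changes at most $2^p$ cells. Since $\zeta$ is independent and there are $h^{-d}$ cells, Part (i) gives

$$\mathbb P\big(\hat f(\zeta)\ne\tilde f(\zeta)\big)\lesssim J_1^{-d}.$$

Fix $J_1$ so that this probability is at most $\eta/3$.

Part (iii): We check the conditions of Lemma 1 for the ideal probes. If only the threshold probe is used, then $|b_t|\le4\max\{1,\Delta/h\}$. This gives (8) both for $M=2$ and for $h>\Delta$. Otherwise $\nu\le4\Delta/h+2\le6\Delta/h$, and (8) follows from (10).

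The ideal probes satisfy $|\hat X_t-X_t|\le10\Delta$ and $|z_t^I-Z_t|\le4\Delta$. Since $\beta\ge1$, $f$ is Lipschitz on $\mathcal Z$. Hence, whenever $z_t^I\in Q$,

$$|\hat X_t-P_Q(z_t^I)|\le10\Delta+\sigma+|f(Z_t)-f(z_t^I)|+|(f-P_Q)(z_t^I)|\lesssim\Delta.$$

Expand $\delta^{|I|}\partial_I[w_Q(\hat X_t-P_Q)]$ at $z_t^I$ by the product rule. The term in which all derivatives fall on $w_Q$ has norm $\lesssim\Delta$, because $\delta\le h$. Every other term has norm $\lesssim\delta\le\Delta$. Now (7) gives the first bound in (11), and $|N_t|\le\Delta$ gives the second.

Let $C$ denote constants that may depend on $J_1$. We have $\Delta\le C(\sigma+h^\beta)$ and $h^\beta\le h$, so $A\le C\lambda(\sigma/h)^p$. By (4),

$$A/\mu\le C/J_2,\qquad A\Delta^2/\mu\le Ch^{2\beta}.$$

Choose $J_2$ so that $\mathbb P(\mathcal E^c)\le\eta/3$ in Lemma 1. For $C_\eta$ large enough, Markov's inequality shows that $\mathcal E\cap\{|\tilde f(\zeta)-f(\zeta)|>C_\eta h_0^\beta\}$ has probability at most $\eta/3$. Adding the three probabilities completes the proof. $\square$

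## 4. LOWER BOUNDS

We now show that neither theorem can be improved in order. The main step is to construct systems in which, given the inputs, all information about $f$ arrives in short independent blocks.

### 4.1 A Family of Systems

Let $\sigma\le1/32$. Let the inputs be i.i.d. uniform on $[-1,1]$. Independently of them, let $N_t$ be $\sigma$ times an i.i.d. sequence with density

$$\phi(v)\propto(1-v^2)^{2p+1}\,\mathbb I(|v|\le1).$$

Both $\phi$ and $\sqrt\phi$ are Lipschitz.

Let $D'\subset D$ be the cube on which $u_1\in[1/4,1/2]$ and all other coordinates lie in $[-1/2,-1/4]$. For $h$ with $1/(4h)$ an integer, cut $D'$ into $(4h)^{-d}$ open cells of side $h$, indexed by $j$, with centres $z^j$.

Fix a smooth *odd* function $\chi$ with compact support in $(-1/2,1/2)$, such that $|\chi|\le1$ and $\chi=1$ on $[1/8,3/8]$. For signs $\omega=(\omega_j)_j$, define

$$\Psi_j(z)\triangleq\prod_{i=1}^d\chi\Big(\frac{z_i-z_i^j}h\Big),\qquad g_\omega\triangleq a\sum_j\omega_j\Psi_j,\qquad f_\omega(z)\triangleq u_q+\vartheta+g_\omega(z).\tag{14}$$

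Here $a\triangleq ch^\beta$. The constant $c>0$ is so small that $a\le\min\{h,1/32\}$, and that the Hölder norm and the Lipschitz constant of $g_\omega$ are at most $1/2$. The offset $\vartheta\in[-1/16,1/16]$ is zero except in Section 4.4. We write $\omega^j$ for $\omega$ with its $j$th sign reversed. Note that

$$|X_t-U_{t-q}|\le1/8\qquad(t\ge1).\tag{15}$$

These systems belong to $\mathcal S(\sigma)$. Assumptions 1 and 2 are immediate. Assumption 4 holds because $|f_\omega|\le2$ for inputs bounded by $1$, and $f_\omega$ is a $1/2$-contraction in the outputs.

For Assumption 3, let $t>d+1$ and condition on $\mathcal F_{t-d-1}$ and on all noises. Then $Z_t=F(\mathbf u)$, where

$$\mathbf u\triangleq(U_{t-q-1},\dots,U_{t-d},U_{t-1},\dots,U_{t-q})$$

is uniform on $[-1,1]^d$. By (15), $|F(\mathbf u)-\mathbf u|\le1/8$. Brouwer's theorem, applied to $\mathbf u\mapsto z+\mathbf u-F(\mathbf u)$, shows that $F$ attains every $z\in D$. By induction, changing the inputs by at most $s$ changes each output by at most $s+\frac12\cdot2s=2s$, so $F$ is $2$-Lipschitz. Thus $\operatorname{vol}(E)\le2^d\operatorname{vol}(F^{-1}E)$ for $E\subseteq D$. The conditional probability of $Z_t\in E$ is therefore at least $4^{-d}\operatorname{vol}(E)$, as required.

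Call a time $t\in\{p+1,\dots,n\}$ *marked* if $U_{t-1}>0$ and $U_{t-2},\dots,U_{t-d}<0$. By (15) and the zero initial conditions, $Z_t\in D'$ is possible only at marked times. This sign pattern cannot overlap a shift of itself, so marked times are at least $d\ge p+1$ apart.

Consequently, the *blocks* $\{t-p,\dots,t\}$ ending at marked times are disjoint, and $X_s=U_{s-q}+\vartheta+N_s$ at all unmarked times. Given the inputs, the blocks and the remaining single outputs are independent. Only the last output of each block depends on $\omega$.

### 4.2 The Information in One Block

Fix the inputs and the user's draws. Strengthen the sensor by revealing every output exactly, except at the first $p$ times of each block. Given all earlier observations, let $\mathsf H_j^2$ be the squared Hellinger distance between the laws of one block's observations under $\omega$ and $\omega^j$.

*Lemma 2.* Put $\alpha\triangleq a/\sigma$, with $\alpha=\infty$ if $\sigma=0$. For every scheme, every history and every $\omega$,

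$$\sum_j\mathsf H_j^2\lesssim\min\big\{1,\ \alpha^2\lambda(\sigma/h)^{-p}\big\}.$$

*Proof.* Part (i): Suppose that the whole block, ending at $t$, is revealed. The law of $Z_t$ does not depend on $\omega$. Given $Z_t$, the two laws of $X_t$ agree outside cell $j$, and inside it they differ by a shift of at most $2a$. Since $\sqrt\phi$ is Lipschitz with compact support,

$$\mathsf H_j^2\lesssim\mathbb P(Z_t\in\text{cell }j)\min\{1,\alpha^2\}.$$

Summing over $j$ proves the lemma when $\lambda\triangleq\lambda(\sigma/h)$ equals $1$, and gives the bound $1$ in general. From now on let $\lambda>1$. Then $\tau\triangleq h/\sigma<1$, $\alpha\le\tau$ and $\tau^2\le1/\lambda$.

Part (ii): Let $y$ be a possible sequence of readings at times $t-p,\dots,t-1$. It occurs exactly when $X_{t-i}\in E_i$ for $i=1,\dots,p$. Here $E_i$ is a member of the partition used at time $t-i$, and that partition depends only on earlier readings. Put

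$$\phi_i(x)\triangleq\frac1\sigma\,\phi\Big(\frac{x-U_{t-q-i}}\sigma\Big)\mathbb I(x\in E_i),\qquad\bar\phi_i\triangleq\int\phi_i.$$

We omit sequences with some $\bar\phi_i=0$, which have probability zero under every $\omega$. With $u=(U_{t-1},\dots,U_{t-q})$, the joint density of $y$ and $v=(X_t-U_{t-q})/\sigma$ is

$$\pi_\omega(y,v)=\int\phi\big(v-g_\omega(x,u)/\sigma\big)\prod_{i=1}^p\phi_i(x_i)\,dx.$$

Only cells whose input coordinates contain $u$ matter. Such a cell is specified by intervals $I_{j_1},\dots,I_{j_p}$ of length $h$ for the variables $x_1,\dots,x_p$. The difference $\pi_\omega-\pi_{\omega^j}$ is, up to sign, the integral of $\prod_i\phi_i(x_i)$ against

$$\phi(v-\alpha\Psi_j)-\phi(v+\alpha\Psi_j).$$

This function changes sign when any $x_i$ is reflected about the midpoint of $I_{j_i}$. Each $\phi_i$ may therefore be replaced by its odd part about that midpoint. Let $o_{i,l}$ be the integral over $I_l$ of the absolute value of the odd part of $\phi_i$ there, and note that $o_{i,l}\le\int_{I_l}\phi_i$. Let $\Omega(v)$ and $\phi_-(v)$ be the oscillation and the minimum of $\phi$ on $[v-\alpha,v+\alpha]$. Then

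$$|\pi_\omega-\pi_{\omega^j}|\le\Omega(v)\prod_io_{i,j_i},\qquad\pi_\omega\ge\phi_-(v)\prod_i\bar\phi_i.\tag{16}$$

Part (iii): We claim that, for any partition used at time $t-i$,

$$\sum_{E_i}\ \sum_l\frac{o_{i,l}^2}{\bar\phi_i}\lesssim\frac1\lambda.\tag{17}$$

We always have $o_{i,l}\lesssim\tau$ and $\sum_lo_{i,l}\le\bar\phi_i$. The left-hand side is thus $\lesssim M\tau$, which proves (17) for $M\ge3$.

For $M=2$, the set $E_i$ is a half-line, so $\phi_i$ is unimodal. Write its supremum as $s/\sigma$. Its oscillations on the intervals $I_l$ are each at most $s/\sigma$, and their sum is at most $2s/\sigma$. Each $o_{i,l}$ is at most $h$ times the corresponding oscillation, so

$$\sum_lo_{i,l}^2\le2\tau^2s^2.$$

Since $\phi$ is Lipschitz, integrating it from a point where the supremum is approached, towards the infinite end of the half-line, gives $s^2\lesssim\bar\phi_i$. The left-hand side of (17) is therefore $\lesssim\tau^2=1/\lambda$.

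Part (iv): First let $|v|\le1-2\alpha$. On $[v-\alpha,v+\alpha]$, the distance to $\{-1,1\}$ is within a factor $2$ of $1-|v|$. Hence

$$\Omega(v)^2\lesssim\alpha^2(1-|v|)^{4p}\lesssim\alpha^2\phi_-(v).$$

By (16),

$$\sum_j\big(\sqrt{\pi_\omega}-\sqrt{\pi_{\omega^j}}\big)^2\le\sum_j\frac{(\pi_\omega-\pi_{\omega^j})^2}{\pi_\omega}\lesssim\alpha^2\prod_{i=1}^p\sum_l\frac{o_{i,l}^2}{\bar\phi_i}.$$

Sum over $y$, from the latest reading to the earliest, using (17) each time. These values of $v$ contribute $\lesssim\alpha^2\lambda^{-p}$.

Both densities vanish for $|v|>1+\alpha$. The remaining values of $v$ form a set of length at most $6\alpha$, on which $\Omega(v)\lesssim\alpha^{2p+1}$. There we use $(\sqrt\pi-\sqrt{\pi'})^2\le|\pi-\pi'|$ and

$$\sum_y\sum_j\prod_io_{i,j_i}\le\sum_y\prod_i\bar\phi_i=1.$$

The contribution is $\lesssim\alpha^{2p+2}\le\alpha^2\tau^{2p}\le\alpha^2\lambda^{-p}$. $\square$

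### 4.3 Optimality of the Algorithms

To add up the blocks, we need a variant of the subadditivity of the Hellinger distance (cf. Jayram [2009]).

*Lemma 3.* Let $P$ and $P'$ be laws of a finite sequence of observations, given by successive conditional laws. Let $\Sigma$ be the sum of the squared Hellinger distances between these conditional laws along the observed path. Then $\mathrm{TV}(P,P')\le1/4+16\,\mathbb E_P\Sigma$.

*Proof.* Each term of $\Sigma$ is determined before the corresponding observation. Let $P''$ follow $P'$ while the running sum, including the current term, is at most $1/16$, and follow $P$ afterwards.

By backward induction, the affinity $\int\sqrt{dP\,dP''}$ of the remaining observations is at least $1-b/2$, where $b$ is the unused part of $1/16$. The induction step is $(1-s/2)(1-(b-s)/2)\ge1-b/2$ for $0\le s\le b$. Thus $\mathsf H^2(P,P'')\le1/16$ and $\mathrm{TV}(P,P'')\le1/4$.

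The measures $P'$ and $P''$ agree on $\{\Sigma\le1/16\}$. Hence $P(E)-P'(E)\le1/4+P(\Sigma>1/16)$ for every event $E$, and Markov's inequality finishes the proof. $\square$

*Theorem 3.* Let $\eta_0\triangleq8^{-d}/4$. There is $c_0>0$ such that, for all $n\ge1$, $\sigma\in[0,1]$, $2\le M\le\infty$ and every scheme, some system in $\mathcal S(\sigma)$ satisfies

$$\mathbb P\big(|\hat f(\zeta)-f(\zeta)|\ge c_0\,r_M(n,\sigma)\big)\ge\eta_0.$$

This holds even if the scheme knows the noise law and all the inputs in advance.

*Proof.* Since $\mathcal S(\sigma/32)\subseteq\mathcal S(\sigma)$ and $r_M(n,\sigma)\lesssim r_M(n,\sigma/32)$, we may assume $\sigma\le1/32$ and use the family (14). Let $P_\omega$ be the law of the data.

There are at most $n$ blocks. Apply Lemmas 2 and 3 given the inputs and draws, whose law does not depend on $\omega$. Averaging over the $(4h)^{-d}$ cells gives

$$\operatorname*{avg}_j\mathrm{TV}(P_\omega,P_{\omega^j})\le\frac14+Cnh^d\min\Big\{1,\frac{h^{2\beta}}{\sigma^2\lambda(\sigma/h)^p}\Big\}.$$

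By (2), the expression multiplying $C$ equals $1$ at $h=h_0$, and it is at most $(h/h_0)^d$ for smaller $h$. We can therefore choose an admissible $h$ with $h_0\lesssim h$ for which the average is at most $1/2$.

The set where $|\Psi_j|=1$ has volume at least $(h/2)^d$. At each of its points $z$, the functions $f_\omega$ and $f_{\omega^j}$ differ by $2a$, so

$$P_\omega\big(|\hat f-f_\omega|(z)\ge a\big)+P_{\omega^j}\big(|\hat f-f_{\omega^j}|(z)\ge a\big)\ge1-\mathrm{TV}(P_\omega,P_{\omega^j}).\tag{18}$$

Integrate over $z$, sum over $j$ and average over $\omega$. The average probability of $|\hat f(\zeta)-f_\omega(\zeta)|\ge a$ is then at least $(4h)^{-d}(h/2)^d/4=\eta_0$. Since $h_0^\beta\lesssim a$, the theorem follows. $\square$

*Corollary 1.*

(a) The minimax root-mean-square error on $D$ over $\mathcal S$ has order $r_M(n,1)$.

(b) Fix $\eta\in(0,\eta_0)$. The infimum of the error bounds at $\zeta$ that can be guaranteed with probability $1-\eta$ over $\mathcal S(\sigma)$ has order $r_M(n,\sigma)$, uniformly in $n$, $\sigma$ and $M$.

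(c) In the sense of (b), a binary sensor is within a constant factor of an exact sensor if and only if $n\sigma^{2\beta+d-2}$ stays bounded.

*Proof.* Parts (a) and (b) follow from Theorems 1–3 and $\mathcal S(1)\subseteq\mathcal S$. For (c), let $h_*\triangleq(\sigma^2/n)^{1/(2\beta+d)}$. If $\sigma\le h_*$, then (3) gives $r_2=r_\infty$. Otherwise $r_\infty=h_*^\beta$ and $r_2/r_\infty=(\sigma/h_*)^{2p\beta/(2\beta+d+2p)}$. Finally, $(\sigma/h_*)^{2\beta+d}=n\sigma^{2\beta+d-2}$ for $\sigma>0$. $\square$

For $M=3$, each of our probes uses just one bit, namely whether $X_t$ lies in a given interval or half-line. The gap between one and two thresholds therefore comes from the shape of the question asked, and not from the number of bits.

### 4.4 Necessity of Feedback

At a fixed noise level, Theorem 1 shows that preset random thresholds are optimal in order. Without noise this fails, since Theorem 2 then gives the rate $n^{-\beta/d}$.

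*Theorem 4.* There is $c_1>0$ with the following property. If $M=2$ and the thresholds depend only on the inputs and the user's draws, then some system in $\mathcal S(0)$ satisfies

$$\mathbb P\big(|\hat f(\zeta)-f(\zeta)|\ge c_1n^{-\beta/(\beta+d)}\big)\ge\eta_0.$$

*Proof.* Use (14) with $\sigma=0$ and with $\vartheta$ uniform on $[-1/16,1/16]$. Reveal $\vartheta$ once the experiment is over.

Given the inputs, the draws and $\vartheta$, the readings under $\omega$ and $\omega^j$ agree unless, at some marked time, $Z_t$ lies in cell $j$ and $|C_t-U_{t-q}-\vartheta|\le a$. The pair $(C_t,U_{t-q})$ is independent of $\vartheta$, so the last inequality has probability at most $16a$. The cells are disjoint, and hence

$$\operatorname*{avg}_j\mathrm{TV}(P_\omega,P_{\omega^j})\le16na(4h)^d\lesssim nh^{\beta+d}.$$

Take $h$ to be a small multiple of $n^{-1/(\beta+d)}$ and conclude from (18), averaging over $\vartheta$ as well. $\square$

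## 5. CONCLUDING REMARKS

Under smoothness, moment and excitation conditions, a nonlinear ARX system can be identified from one adjustable threshold, without knowing the noise law or choosing the inputs. We determined the best possible rate. Each hidden output lag has weight three in the exponent with one threshold, weight two with any fixed larger number, and weight one with exact measurements.

For incrementally stable systems with bounded signals, formula (3) gives the minimax error in probability for every sample size, noise level and number of thresholds. The binary sensor falls behind only when the estimate must resolve details finer than the noise.

Algorithm II simulates a number of models that is exponential in $\varepsilon^{-d/\beta}$, so it establishes a statistical limit rather than a practical method. It remains open (i) whether (3) can be attained in polynomial time for small $\sigma$; (ii) whether it also holds in mean square uniformly in $\sigma$; and (iii) whether it can be attained for unbounded noise, or without knowing $\sigma$ and $\beta$.
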